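# Cost-Sensitive Online Classification with Second-Order Regret at the Price of One Linear System in the Effective Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhao et al. proved a log-determinant regret bound for cost-sensitive online classification, using an algorithm that takes order $d^2T$ operations on $T$ examples in dimension $d$. We attain a sharper bound of the same kind in $\tilde O((d+\Lambda)T+\Lambda^\omega)$ operations. Here $\Lambda$ is the log-determinant that appears in the bound and $\omega$ is the exponent of matrix multiplication. When the bound is measured on all examples and each has at most $s$ nonzero features, the cost is $\tilde O((s+\Lambda)T+\Lambda^\omega)$, which depends on $d$ only through logarithms. The learner is randomized and assumes nothing about the norms, spectrum or distribution of the instances, provided that they are fixed in advance. We also prove that no learner that outputs linear classifiers can lower the exponent $\omega$, unless dense, polynomially conditioned linear systems can be solved equally fast.**

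***Keywords*—Cost-Sensitive Classification; Online Learning; Second-Order Regret; Fast Matrix Multiplication**

## I. Introduction

In fraud screening or malicious URL detection, examples arrive one at a time, have very many features, and carry unequal penalties for the two kinds of error. Learners that exploit correlations between features suit such data statistically, but the matrices they maintain are expensive.

Zhao, Zhuang, Wu, Li and Hoi [1] introduced a learner of this kind, ARCSOGD. Let $A=\gamma I+\sum x_tx_t^\top$, summed over the rounds with positive loss, and let $\Lambda=\log\det(A/\gamma)$. After rescaling the learning rate, their main theorem bounds the regret against a vector $u$ by

$$\frac{D^2\,\mathrm{Tr}(A)}{2\eta}+\frac{\eta\Lambda}{2},\tag{1}$$

where $D\ge\|u\|$ is the largest distance from an iterate to $u$. Each update costs order $d^2$. They suggest a diagonal variant for large $d$, but prove no bound for it.

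Other work replaces $D^2\,\mathrm{Tr}(A)$ by the smaller quantity $u^\top Au$ and removes the need to tune $\eta$ [5]–[8], still at quadratic cost. Cheaper published methods keep a rank-$k$ sketch or a dictionary of $k$ examples. They need $k$ comparable to the effective dimension, and they pay for about $k$ inner products in every round.

We obtain the sharper bounds with an amortized polylogarithmic number of vector operations per round. All remaining work, over the whole stream, costs about as much as solving one $\Lambda\times\Lambda$ linear system. Table I gives the comparison.

TABLE I. Regret and total time, up to logarithmic factors, for $s$-sparse instances.

| Method | Regret | Time |
|---|---|---|
| ARCSOGD [1] | $D\sqrt{\mathrm{Tr}(A)\Lambda}$ | $d^2T$ |
| Full-matrix learners [5]–[8] | $\sqrt{u^\top Au\,\Lambda}$ and close variants | $d^2T$ |
| Rank-$k$ sketches [10], [11] | extra term from the discarded spectrum | $kdT$ or $(ks+k^2)T$ |
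| This paper, selective mode | $\sqrt{u^\top Au\,\Lambda}$ | $(d+\Lambda)T+\Lambda^\omega$ |
| This paper, sparse mode | the same, with $A$ summed over all rounds | $(s+\Lambda)T+\Lambda^\omega$ |

Subsampling alone cannot give this result. It reduces the number of changes to the matrix to about $\Lambda$, but that many rank-one updates still take cubic time. The updates cannot simply be batched, because predictions are due between them. Our learner instead orthogonalizes each instance approximately against the stored examples, in blocks of doubling size, and treats each block in a sketch whose size is proportional to the block.

Section II discusses earlier work. Section III gives the algorithm and its guarantees, Section IV shows that the exponent is conditionally optimal, and Section V concludes. The proofs are in the Appendix.

## II. Related Work

Three lines of research bear on our result.

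### A. Cost-Sensitive Classification

Wang, Zhao and Hoi [2] optimized weighted accuracy and misclassification cost by online gradient descent. ARCSOGD [1] added a full covariance matrix. Its journal version [3] uses sketching to trade predictive performance for speed.

### B. Online Learning

Log-determinant guarantees go back to online ridge regression [16], [17] and the second-order Perceptron [4]. Orabona and Crammer [5] analyzed the hinge loss in terms of $u^\top Au$. Kotłowski [6], Cutkosky and Orabona [7], and Mhammedi and Koolen [8] obtained full-matrix bounds that need no learning rate. The form of our regret bounds is due to this literature. We also borrow its betting reduction, and we shrink predictions as in [16], [17].

A recent version of the online Newton step still costs $O(d^2)$ per round [9]. Cheaper alternatives include low-rank sketches [10]–[12] and kernel dictionaries [14], [15]. Matrix-free preconditioning [13] runs in linear time, but gives full-matrix bounds only under a condition on the gradients.

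### C. Randomized Linear Algebra

We select examples by the online row sampling of Cohen, Musco and Pachocki [18]. Goranci et al. [19] proved that this sampling tolerates adaptively chosen rows. Our Lemma 1 is a form of their result, with a proof included for completeness.

Offline ridge regression can be sketched down to its effective dimension [20]. An approximate least-squares solution can also be maintained under row insertions [21], although this gives no regret guarantee.

Orthogonalizing in a sketched inner product is the idea behind randomized Gram–Schmidt [22]. Blocks of doubling size come from Bentley and Saxe [23] and were used for online matrix inversion in [24]. What we add is a nested hierarchy of such projections, and a recursion through it that yields a regret bound.

## III. Multi-Level Cost-Sensitive Online Classification

### A. Problem Settings

The instances $x_1,\dots,x_T\in\mathbb R^d$ are arbitrary but fixed in advance. Each has at most $s$ nonzero entries, where $1\le s\le d$. In round $t$ the learner sees $x_t$, outputs a score $f_t$ and predicts its sign. It then receives $y_t\in\{-1,+1\}$, which may depend on everything so far, including $f_t$.

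Given $\rho>0$, put $\rho_t=\rho$ if $y_t=+1$ and $\rho_t=1$ otherwise. We use the loss of [1]:

$$\ell_t(f)=\max(0,\rho_t-y_tf),\qquad \mathrm{Regret}(u)=\sum_{t=1}^T\big[\ell_t(f_t)-\ell_t(u^\top x_t)\big].$$

Let $T_p,T_n$ be the class sizes, and let $M_p,M_n$ be the numbers of mistakes on each class. For positive weights with $\alpha_p+\alpha_n=c_p+c_n=1$, the two performance measures are

$$sum=1-\alpha_p\frac{M_p}{T_p}-\alpha_n\frac{M_n}{T_n},\qquad cost=c_pM_p+c_nM_n.$$

The learner has two modes. In *selective mode*, $\mathcal S$ is the set of rounds on which its loss is positive, as in [1]. In *sparse mode*, $\mathcal S=\{1,\dots,T\}$. For $\gamma>0$ define

$$A=\gamma I+\sum_{t\in\mathcal S}x_tx_t^\top,\qquad Q(u)=u^\top Au,\qquad \Lambda=\log\det(A/\gamma).$$

We count operations on real numbers at unit cost. The symbol $\omega$ denotes any exponent for which $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations, for example $2.372$ [25]. The notation $\tilde O$ hides factors polynomial in $1/\varepsilon$ and $\log(2dT/\delta)$, where $\varepsilon,\delta\in(0,1)$ are the accuracy and the failure probability.

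### B. Algorithms

Replacing $x_t$ by $x_t/\sqrt\gamma$ and $u$ by $\sqrt\gamma u$ preserves $Q$, $\Lambda$ and the comparator's scores. We therefore take $\gamma=1$ in the algorithm and its analysis. Set

$$\iota=\log\frac{16dT^2}{\delta},\quad \nu=\frac{\varepsilon}{20},\quad q=\Big\lceil\frac\iota\nu\Big\rceil,\quad K=\frac q\nu,\quad \kappa=\frac{\nu}{2+\log_2T},\quad c_0=e^{-5\nu}.$$

**Lifting.** The learner stores rescaled instances $\xi_1,\dots,\xi_m$. They define $\tilde A=I+\sum_i\xi_i\xi_i^\top$, a matrix that is never formed.

We work in $\mathcal H=\mathbb R^d\oplus\mathbb R^{2T}$. Let $e_i$ be the standard basis of the second summand, and write $v[i]=\langle v,e_i\rangle$. Put $r_i=\xi_i-e_i$, and lift a comparator $u$ to $U=u+\sum_i(u^\top\xi_i)e_i$. Then, for $x\in\mathbb R^d$,

$$U\perp r_i,\qquad \|U\|^2=u^\top\tilde Au,\qquad \mathrm{dist}\big(x,\mathrm{span}\{r_i\}\big)^2=x^\top\tilde A^{-1}x.\tag{2}$$

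The last identity evaluates $\min_c\|x-\sum c_i\xi_i\|^2+\|c\|^2$. Subtracting a combination of the $r_i$ thus shortens an instance without changing any comparator's score. The subtraction need not be optimal.

**Levels.** Let $M=2^L>m$. For $0\le j\le L$ put $m_j=2^j\lfloor m/2^j\rfloor$. Level $j$ holds a linear map $R_j$ on $\mathcal H$ that vanishes on $e_i$ for $i>m_j$. It defines a seminorm and a symmetric matrix $P_j$ by

$$\|v\|_{(j)}^2=v^\top P_jv=\|R_jv\|^2+\sum_{i>m_j}v[i]^2.$$

The top map $R_L$ applies a random matrix $G$ with $\tilde O(M)$ rows to the $\mathbb R^d$ component. In selective mode $G$ is a subsampled randomized Hadamard matrix. In sparse mode it is a sparse embedding.

To build level $j<L$, let $V_j$ have the columns $r_i$ for $m_{j+1}<i\le m_j$. There are either $2^j$ of them or none. Set

$$\bar Rv=\big(R_{j+1}v,\ (v[i])_{m_{j+1}<i\le m_j}\big),\qquad Z=\bar RV_j,$$

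$$E_j=I-V_j(Z^\top Z)^{-1}Z^\top\bar R,\qquad R_j=\Pi_j\bar RE_j.\tag{3}$$

Here $\Pi_j$ is a fresh, scaled random sign matrix with $\tilde O(2^j)$ rows, and $E_j=I$ if $V_j$ is empty. The Appendix specifies the sizes of $G$ and $\Pi_j$. The inverse exists because $Z$ contains the block $-I$. By construction, $E_jv$ minimizes $\|\cdot\|_{(j+1)}$ over $v+\mathrm{range}(V_j)$.

A level marked *stale* keeps its maps and its value of $m_j$ until it is rebuilt.

---

**Algorithm 1** Multi-Level Cost-Sensitive learner (MLCS).

**Initialize:** $m=0$, $L=1$, $\Theta=0$, $Y=W=1$. Draw $G$ and mark level 0 stale.

**While** rounds remain:

1. If $m=2^L$, increase $L$ by one, redraw $G$, and mark all levels $j<L$ stale.
2. Set $\Theta\leftarrow\Theta+\mathrm{Run}(L,\Theta)$.

**Procedure** $\mathrm{Run}(j+1,z)$:

1. If level $j$ is stale, rebuild it by (3) and remove the mark.
2. Set $z'=E_j^\top z$ and $v=\mathrm{Run}(j,z')$.
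3. If level $j$ is now stale or no rounds remain, set $v'=0$. Otherwise set $v'=\mathrm{Run}(j,z'+P_jv)$.
4. Return $E_j(v+v')$.

**Procedure** $\mathrm{Run}(0,z)$, which plays the next round $t$:

1. Let $w_t$ be the $\mathbb R^d$ component of $z$. Receive $x_t$ and set $\hat\tau_t=\|x_t\|_{(0)}^2$.
2. Set $\lambda_t=1$ if $K\hat\tau_t<1$, and $\lambda_t=1/(1+\hat\tau_t)$ otherwise. Set $p_t=\lambda_tw_t^\top x_t$.
3. Output $f_t=\eta p_t$ (*fixed rate*) or $f_t=W\tanh(c_0p_t)$ (*betting*).
4. Receive $y_t$. Set $b_t=y_t$ if $\ell_t(f_t)>0$, and $b_t=0$ otherwise. Set $W\leftarrow W+b_tf_t$.
5. Set $\pi_t=\min\{1,K\max(\hat\tau_t,p_t^2/Y)\}$ if $t\in\mathcal S$, and $\pi_t=0$ otherwise.
6. Draw $\zeta_t$ uniformly from $(0,1]$. Set $\sigma_t=1/\pi_t$ if $\zeta_t\le\pi_t$, and $\sigma_t=0$ otherwise.
7. Set $a_t=\lambda_tb_t-\sigma_tp_t$ and $v_t=a_tx_t+(b_t-a_t)\sqrt{\pi_t}\,e_{m+1}$.
8. If $\sigma_t>0$, store $\xi_{m+1}=\sqrt{\sigma_t}x_t$, increase $m$ by one, add $\sigma_tp_t^2$ to $Y$, and mark stale every level $j<L$ with $2^j\mid m$.
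9. Return $v_t$.

---

Level $j$ is applied to a vector about once every $2^j$ rounds, but it is rebuilt only once every $2^j$ stored examples. These two schedules produce the two terms of the running time.

### C. Theoretical Analysis

**Theorem 1.** *For any instances and any $\gamma,\rho>0$, the following holds with probability at least $1-\delta$, simultaneously for all $u\in\mathbb R^d$. With a fixed rate $\eta>0$, MLCS satisfies*

$$\mathrm{Regret}(u)\le(1+\varepsilon)\Big[\frac{Q(u)}{2\eta}+\frac{\eta\Lambda}{2}\Big].\tag{4}$$

*With betting, it satisfies*

$$\mathrm{Regret}(u)\le\mathcal R(u):=1+(1+\varepsilon)\sqrt{Q(u)\big[\Lambda+1+\log(1+Q(u))\big]}.\tag{5}$$

*In either case the total number of operations is*

$$\tilde O\big((d+\Lambda)T+\Lambda^\omega\big)\ \text{ in selective mode},\qquad \tilde O\big((s+\Lambda)T+\Lambda^\omega\big)\ \text{ in sparse mode}.$$

**Remark.** We have $Q(u)\le\|u\|^2\,\mathrm{Tr}(A)$. In selective mode, (4) therefore implies a bound of the form (1) up to the factor $1+\varepsilon$, with $\|u\|$ in place of $D$. Each learner's matrix $A$ refers to its own rounds of positive loss. Bound (5) needs no tuning, and neither version needs to know $\Lambda$.

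**Remark.** If $\|x_t\|\le X$, then $\Lambda\le d\log(1+TX^2/(d\gamma))$. For polynomially bounded $X^2/\gamma$ the time is thus at most $\tilde O(dT+d^\omega)$. It is $\tilde O(dT)$ as soon as $\Lambda^\omega\le dT$.

**Remark.** The predicted label is $\mathrm{sign}(w_t^\top x_t)$, and $w_t$ is determined before $x_t$ arrives. Only the positive multiplier in the score depends on $x_t$. If $\|x_t\|^2\le\gamma$, as in the experiments of [1], one may output $\eta w_t^\top x_t$ instead. Then (4) holds with $\Lambda/\log2$ in place of $\Lambda$.

The guarantees for the two cost-sensitive measures follow, with the same probability and running time.

**Theorem 2.** *If the class sizes are given and $\rho=\alpha_pT_n/(\alpha_nT_p)$, then MLCS with betting satisfies, for all $u$,*

$$sum\ge1-\frac{\alpha_n}{T_n}\Big[\sum_t\ell_t(u^\top x_t)+\mathcal R(u)\Big].$$

**Theorem 3.** *If $\rho=c_p/c_n$, then MLCS with betting satisfies, for all $u$,*

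$$cost\le c_n\Big[\sum_t\ell_t(u^\top x_t)+\mathcal R(u)\Big].$$

## IV. Optimality of the Running Time

On dense data, $dT$ is the size of the input. We now account for the other term. Call a learner *explicit* if it writes down a vector $w_t$ before seeing $x_t$ and its score is a positive multiple of $w_t^\top x_t$. ARCSOGD is explicit. In selective mode, MLCS can be made explicit within the time stated in Theorem 1.

**Theorem 4.** *Let $\theta\ge2$ and $\rho=1$. Suppose that, on every fixed sequence with $\|x_t\|^2/\gamma\le\mathrm{poly}(d)$, an explicit learner uses $\tilde O(dT+d^\theta)$ operations and attains (5) up to a polylogarithmic factor with probability at least $0.9$. Then every $n\times n$ linear system with condition number $\mathrm{poly}(n)$ can be solved to relative error $1/\mathrm{poly}(n)$ in $\tilde O(n^\theta)$ expected operations.*

**Remark.** We know of no algorithm for general dense systems of this kind that beats the matrix multiplication exponent. Unless one exists, the worst-case time $\tilde O(dT+d^\omega)$ has the optimal exponent among explicit learners.

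## V. Conclusion

Second-order regret for the cost-sensitive hinge loss costs little more than reading dense data and solving one linear system in the effective dimension. On sparse data the ambient dimension enters only logarithmically.

The time bounds are amortized and assume exact arithmetic, and the instances may not react to the learner. The logarithmic factors are large, and we report no experiments. We do not know whether the term $\Lambda T$ can be removed when $s\ll\Lambda$.

## Appendix

### A. Probabilistic Tools

Say that $\Pi$ *embeds* a subspace if $\|y\|^2\le\|\Pi y\|^2\le e^\kappa\|y\|^2$ for every $y$ in it. Fix $N$ subspaces of dimension at most $n$. After scaling, each of the following matrices embeds all of them with probability at least $1-e^{-\iota}$.

- **(E1)** A random sign matrix with $O(\kappa^{-2}(n+\log N+\iota))$ rows [26].
- **(E2)** A subsampled Hadamard matrix on $\mathbb R^d$ (padded to a power of two), with random column signs and $k=\tilde O(n+\log N)$ rows [27], [28]. It and its transpose can be applied in $\tilde O(d+k)$ operations.
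- **(E3)** A sparse embedding with independent columns, $O(\kappa^{-2}n(\log(nN)+\iota))$ rows and $O(\kappa^{-1}(\log(nN)+\iota))$ nonzeros per column [29].

For (E1) and (E2), apply the cited Johnson–Lindenstrauss bounds to a $1/4$-net of each unit sphere. Such a net needs at most $9^n$ points.

Next, let $X$ be a sum of adapted indicator variables and let $\mu$ be the sum of their conditional means. Both $e^{X-2\mu}$ and $e^{\mu/2-X}$ have mean at most one. Hence each of

$$X\le2\mu+\iota,\qquad X\ge\mu/2-\iota\tag{6}$$

fails with probability at most $e^{-\iota}$.

**Lemma 1.** *Let $n\le d$. Suppose that $g_t\in\mathbb R^n$ and $\pi_t$ are determined before the $t$-th coin is tossed, and that $\sigma_t$ equals $1/\pi_t$ with probability $\pi_t$ and $0$ otherwise. Put $B_t=I+\sum_{i\le t}g_ig_i^\top$ and $\tilde B_t=I+\sum_{i\le t}\sigma_ig_ig_i^\top$. If always $\pi_t\ge\min(1,Kg_t^\top\tilde B_{t-1}^{-1}g_t)$, then with probability at least $1-4dT^2e^{-\iota}$,*

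$$e^{-3\nu}B_t\preceq\tilde B_t\preceq e^{3\nu}B_t\quad\text{for all }t\le T.$$

*Proof:* The function $\phi(N)=\mathrm{Tr}\,N^q$ is monotone and convex on positive semidefinite matrices. For $N\succ0$ and a vector $z$, write $\mu_a=z^\top N^az$. We claim that if $|h|\mu_{-1}\le1/K$, then

$$|\phi(N+hzz^\top)-\phi(N)-qh\mu_{q-1}|\le\nu q|h|\mu_{q-1}.\tag{7}$$

Expand the power. A word containing $k$ copies of $zz^\top$ has trace $\prod_{i=1}^k\mu_{a_i}$ with $\sum(a_i+1)=q$. Since $a\mapsto\mu_a$ is log-convex, this product is at most $\mu_{-1}^{k-1}\mu_{q-1}$. Finally $\sum_{k\ge2}\binom qkK^{1-k}\le q\sum_{k\ge2}\nu^{k-1}/k!\le\nu q$, which proves (7).

We also use $q\lambda^{q-1}(\beta-\lambda)\le\beta^q$ for $\lambda,\beta\ge0$. It gives

$$q(\beta\mu_{q-1}-\mu_q)\le\beta^q\quad\text{when }\|z\|\le1.\tag{8}$$

Consider $\Psi^+=\mathrm{Tr}[(B^{-1}\tilde B)^q]$ and $\Psi^-=\mathrm{Tr}[(\tilde B^{-1}B)^q]$ over one step, and put $B'=B+gg^\top$. Nothing changes if $g=0$.

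If $\pi=1$, the same matrix is added to $B$ and $\tilde B$. By the min–max principle, each generalized eigenvalue $\lambda$ becomes at most $\max(\lambda,1)$. Both potentials then grow by at most $n$. Now let $0<\pi<1$.

For $\Psi^+$, take $N=B'^{-1/2}\tilde BB'^{-1/2}$ and $z=B'^{-1/2}g$, so that $\|z\|<1$. Since $(I-zz^\top)^{-1}\succeq I+zz^\top$, the old value is

$$\phi\big(N^{1/2}(I-zz^\top)^{-1}N^{1/2}\big)\ge\phi(N)+q\mu_q.$$

The new value is $\phi(N+\sigma zz^\top)$, and $\mu_{-1}=g^\top\tilde B^{-1}g\le\pi/K$. By (7), its mean is at most $\phi(N)+(1+\nu)q\mu_{q-1}$. By (8), the expected increase is at most $(1+\nu)^q$.

For $\Psi^-$, take $N=\tilde B^{-1/2}B'\tilde B^{-1/2}$ and $z=\tilde B^{-1/2}g$, so that $\|z\|^2\le\pi/K$. The old value is $\phi(N-zz^\top)\ge\phi(N)-q\mu_{q-1}$. If $\sigma=0$, the new value is $\phi(N)$. Otherwise, with $h=1/(\pi+\|z\|^2)$, it is

$$\phi(N-hN^{1/2}zz^\top N^{1/2})\le\phi(N)-(1-\nu)qh\mu_q,$$

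by (7) applied to $N^{1/2}z$. We have $(1-\nu)\pi h\ge(1-\nu)/(1+1/K)\ge e^{-2\nu}$. By (8), the expected increase is at most $e^{2\nu q}$.

Thus $\mathbb E\Psi_t^\pm\le2dTe^{2\nu q}$. By Markov's inequality and $\nu q\ge\iota$, each of these $2T$ variables exceeds $e^{3\nu q}$ with probability at most $2dTe^{-\iota}$. ∎

### B. Properties of the Levels

A call $\mathrm{Run}(j,\cdot)$ plays at most $2^j$ rounds. Whenever a level becomes stale, so do all lower levels. By induction, $\mathrm{Run}(j+1,\cdot)$ returns directly after any round that makes level $j$ stale. Levels are rebuilt from the top down, so all of them are current at the start of every round.

Each $E_j$ and $P_j$ preserves $\mathbb R^d\oplus\mathrm{span}\{e_i:i\le m_j\}$ and is the identity on its orthogonal complement. Consequently every argument $z$ satisfies $z[i]=0$ for $i>m$.

Call the fixed vectors $x_t$ and $e_i$ *atoms*. The map $\bar RE_j$ is determined before $\Pi_j$ is drawn. Choose the size of $\Pi_j$ by (E1), for the images under $\bar RE_j$ of all spans of $2^{j+2}$ atoms. There are at most $(3T)^{2^{j+2}}$ such spans, so $\tilde O(2^j)$ rows suffice. If the draw succeeds, then

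$$\|E_jv\|_{(j+1)}^2\le\|v\|_{(j)}^2\le e^\kappa\|E_jv\|_{(j+1)}^2\tag{9}$$

for every combination $v$ of at most $2^{j+2}$ atoms, however it is chosen later.

For the top level we need the following condition, which is verified in Step 4 below.

> $(\ast_t)$ The matrix $G$ in use at round $t$ embeds the span of the last $M$ instances up to $x_t$, together with all instances stored before round $t$.

Lemmas 2 and 3 assume (9), and $(\ast_t)$ for the rounds concerned. Write $\tau_t=x_t^\top\tilde A^{-1}x_t$, with $\tilde A$ taken at the start of round $t$.

**Lemma 2.** $\tau_t\le\hat\tau_t\le e^\nu\tau_t$.

*Proof:* Let $d_j(v)$ be the Euclidean distance from $v$ to $\mathrm{span}\{r_i:i\le m_j\}$. We show by downward induction on $j$ that

$$d_j(v)^2\le\|v\|_{(j)}^2\le e^{(L-j+1)\kappa}d_j(v)^2$$

for all $v$ in the span of $x_t$ and $\{r_i:m_j<i\le m\}$.

For $j=L$ we have $m_L=0$, and the claim follows from $(\ast_t)$. For $j<L$, the vector $v$ involves fewer than $2^{j+1}$ atoms, so (9) applies. Moreover,

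$$\|E_jv\|_{(j+1)}=\min_c\|v-V_jc\|_{(j+1)},\qquad d_j(v)=\min_cd_{j+1}(v-V_jc),$$

and the induction hypothesis applies to every $v-V_jc$. This completes the induction.

Now take $j=0$ and $v=x_t$, and use (2). Since $M\le2T$, we have $(L+1)\kappa\le\nu$. ∎

**Lemma 3.** *Put $\Delta_t=2a_tw_t^\top x_t+a_t^2\hat\tau_t+\pi_t(b_t-a_t)^2$. At the end of the stream, for every $u$,*

$$\|\Theta\|^2\le\sum_t\Delta_t,\qquad \langle U,\Theta\rangle=\sum_tb_tu^\top x_t.$$

*Proof:* Suppose that $\mathrm{Run}(j,z)$ plays the set of rounds $I$ and returns $v$. With $m_j$ taken at the start of the call, we prove two statements by induction on $j$:

1. $v-\sum_{t\in I}v_t$ is a combination of stored $r_i$ with $m_j<i\le m_j+2^j$.
2. $2\langle z,v\rangle+\|v\|_{(j)}^2\le\sum_{t\in I}\Delta_t$.

For $j=0$ the first statement is trivial. The second is an equality, because $z[m+1]=0$ and $R_0e_{m+1}=0$.

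Consider a call at level $j+1$. Its subcalls start with the same $m_j$. The first statement follows from theirs and from the form of $E_j$.

The vector $v+v'$ involves at most $2^{j+1}$ instances played in this call. It also involves at most two atoms for each index in $(m_j,m_j+2^j]$. Hence (9) applies, and

$$\begin{aligned}
2\langle z,E_j(v+v')\rangle+\|E_j(v+v')\|_{(j+1)}^2
&\le2\langle z',v+v'\rangle+\|v+v'\|_{(j)}^2\\
&=\big[2\langle z',v\rangle+\|v\|_{(j)}^2\big]+\big[2\langle z'+P_jv,v'\rangle+\|v'\|_{(j)}^2\big].
\end{aligned}$$

The induction hypothesis bounds the two brackets, which proves the second statement.

For the vector $v$ returned by a top-level call, $(\ast_t)$ at the last round of the call gives $\|v\|\le\|v\|_{(L)}$. Therefore $\|\Theta+v\|^2-\|\Theta\|^2\le\sum_{t\in I}\Delta_t$. Summing over these calls proves the inequality of the lemma.

Since $U\perp r_i$, we have $\langle U,\Theta\rangle=\sum_t\langle U,v_t\rangle$. If round $t$ is stored as $\xi_i$, then $\sqrt{\pi_t}\,U[i]=u^\top x_t$, so $\langle U,v_t\rangle=b_tu^\top x_t$. If it is not stored, then $b_t=0$ or $\lambda_t=1$. In that case $v_t=b_tx_t$, and the same identity holds. ∎

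### C. Proof of Theorem 1

*Proof:* We apply Lemma 1 twice. The first application has $g_t=x_t\mathbb I_{t\in\mathcal S}$, replaced by zero from the first round with $\hat\tau_t<\tau_t$ onward. The second is one-dimensional, with $g_t=p_t\mathbb I_{t\in\mathcal S}$ and $\tilde B_t=Y$.

We work on the event that both conclusions hold, that all random matrices embed their prescribed subspaces, and that all uses of (6) in Steps 3 and 4 succeed. There are at most $2T^2$ matrices and $2T+1$ such uses. The failure probability is at most $13dT^2e^{-\iota}\le\delta$.

Steps 1–3 assume $(\ast_t)$ in every round, and Step 4 removes this assumption.

**Step 1: the main inequality.** Let $\tau_t^\circ=x_t^\top A_{t-1}^{-1}x_t$, where $A_{t-1}$ is the matrix $A$ formed from the rounds before $t$. By Lemma 2, the replacement by zero never occurs. Lemmas 1 and 2 then give

$$e^{-3\nu}\tau_t^\circ\le\hat\tau_t\le e^{4\nu}\tau_t^\circ,\qquad \|U\|^2\le e^{3\nu}Q(u).\tag{10}$$

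Suppose first that $K\hat\tau_t<1$. Then $p_t=w_t^\top x_t$ and $\sigma_t\hat\tau_t\le1/K\le\nu^2/2$. Using $(x-y)^2\le(1+\nu)x^2+(1+1/\nu)y^2$, we get

$$\Delta_t=2b_tp_t-\sigma_tp_t^2+\hat\tau_t(b_t-\sigma_tp_t)^2\le2b_tp_t-(1-\nu)\sigma_tp_t^2+(1+\nu)\hat\tau_tb_t^2.$$

Suppose next that $K\hat\tau_t\ge1$ and $t\in\mathcal S$. Then $\sigma_t=\pi_t=1$, and

$$\Delta_t=b_t^2-\lambda_t(b_t-w_t^\top x_t)^2=2b_tp_t-(1+\hat\tau_t)p_t^2+\frac{\hat\tau_tb_t^2}{1+\hat\tau_t}.$$

For $t\notin\mathcal S$ we have $\Delta_t=0$. Define $H=e^{2\nu}\sum_tb_t^2\hat\tau_t/(1+\hat\tau_t)$. Lemma 3 yields

$$\|\Theta\|^2\le2\sum_tb_tp_t-(1-\nu)\sum_t\sigma_tp_t^2+H.\tag{11}$$

The determinant lemma gives $\sum_{t\in\mathcal S}\log(1+\tau_t^\circ)=\Lambda$. Together with (10) and $x/(1+x)\le\log(1+x)$, this shows that $H\le\min(2T,e^{6\nu}\Lambda)$.

The one-dimensional application of Lemma 1 gives $\sum_t\sigma_tp_t^2\ge e^{-3\nu}\sum_{t\in\mathcal S}p_t^2-3\nu$. Hence

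$$\|\Theta\|^2\le\sum_{t\in\mathcal S}(2b_tp_t-c_0p_t^2)+H+3\nu.\tag{12}$$

**Step 2: regret.** By convexity of the loss and Lemma 3,

$$\mathrm{Regret}(u)\le\sum_tb_t(u^\top x_t-f_t)\le\|U\|\|\Theta\|-\sum_tb_tf_t.$$

For $f_t=\eta p_t$, inequality (11) bounds the right side by

$$\|U\|\|\Theta\|-\frac\eta2\|\Theta\|^2+\frac{\eta H}2\le\frac{\|U\|^2}{2\eta}+\frac{\eta H}2.$$

Since $e^{6\nu}\le1+\varepsilon$, this proves (4).

Both formulas for $\Delta_t$ also imply $\Delta_t\le2b_tw_t^\top x_t+(1+\nu)\hat\tau_tb_t^2$. If $\|x_t\|\le1$, then $\tau_t^\circ\le\log(1+\tau_t^\circ)/\log2$. The same computation therefore proves the third remark after Theorem 1.

For betting, $\sum_tb_tf_t=W-1$, where $W$ is the final wealth. For $b=\pm1$ we have $1+b\tanh x=e^{bx}/\cosh x\ge e^{bx-x^2/2}$. Put

$$y=\sqrt{c_0}\,\|\Theta\|,\qquad \Gamma=c_0(H+3\nu),\qquad N=\|U\|/\sqrt{c_0}.$$

By (12), $W\ge e^{(y^2-\Gamma)/2}$, so $\mathrm{Regret}(u)\le1+Ny-e^{(y^2-\Gamma)/2}$.

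Let $y_0=\sqrt{\Gamma+\log(1+N^2)}$. If $y\ge y_0$, then

$$e^{(y^2-\Gamma)/2}\ge Ne^{(y-y_0)^2/2}\ge N(y-y_0).$$

Thus $\mathrm{Regret}(u)\le1+Ny_0$ for every value of $y$. Substituting $N^2\le e^{8\nu}Q(u)$ and $\Gamma\le e^\nu\Lambda+3\nu$ proves (5).

**Step 3: the number of stored examples.** Call a stored round *regular* if $\zeta_t\le K\hat\tau_t$, and *exceptional* otherwise. By (6) and (10), the number of regular rounds is at most

$$2\sum_{t\in\mathcal S}\min(1,K\hat\tau_t)+\iota=O(K\Lambda+\iota).$$

Let $S=\sum_{t\in\mathcal S}p_t^2$. Inequality (12) gives $\tfrac34S\le2\sqrt{TS}+3T$, so $S\le16T$. By Lemma 1, $Y\le20T$.

An exceptional round has $\pi_t\le Kp_t^2/Y$, so it multiplies $Y$ by at least $1+1/K$. There are therefore at most $n_e=\lceil2K\log(20T)\rceil$ exceptional rounds. It follows that $M=\tilde O(\Lambda+1)$ throughout.

**Step 4: the top embedding.** In selective mode, choose $G$ by (E2) for all spans of $2M$ instances. There are at most $T^{2M}$ of them, so $\tilde O(M)$ rows suffice, and every $(\ast_t)$ holds.

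In sparse mode that union bound would make $G$ dense. However, the numbers $\tau_t^\circ$ are now deterministic. The sets

$$\mathcal O^+=\{t:\zeta_t\le2K\tau_t^\circ\},\qquad \mathcal O^-=\{t:\zeta_t\le K\tau_t^\circ/2\}$$

are thus independent of the matrices $G$, which we may regard as drawn in advance, one for each $L$. On each prefix $[t]=\{1,\dots,t\}$, the expected size of $\mathcal O^+$ is at most four times that of $\mathcal O^-$. By (6),

$$|\mathcal O^+\cap[t]|\le16\,|\mathcal O^-\cap[t]|+17\iota\quad\text{for all }t.\tag{13}$$

Choose $G$ by (E3), for all subspaces spanned jointly by

- $M$ consecutive instances,
- the instances indexed by the first $\lceil16M+17\iota\rceil$ elements of $\mathcal O^+$, and
- any $n_e$ further instances.

There are at most $T^{n_e+1}$ such subspaces, each of dimension $\tilde O(M)$. So $G$ has $\tilde O(M)$ rows and $\tilde O(1)$ nonzeros per column. These sizes can be set without knowing $\mathcal O^+$.

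We now prove $(\ast_t)$ by induction. It holds for $t=1$, since nothing has been stored. Suppose it holds through round $t$. Ending the stream after round $t$ does not change the first $t$ rounds. Hence (10) and the bound on exceptional rounds apply to them.

By (10), every round in $\mathcal O^-\cap[t]$ is stored, and every regular round so far lies in $\mathcal O^+\cap[t]$. At round $t+1$ we have $m<M$. By (13), the regular rounds are then among the first $\lceil16M+17\iota\rceil$ elements of $\mathcal O^+$. This proves $(\ast_{t+1})$.

**Step 5: running time.** There are $O(\log 2T)$ phases during which $L$ is constant, so it suffices to treat one.

Let $Jv=(R_Lv,v[1],\dots,v[M])$, a vector of length $\tilde O(M)$. We compute $Jx_t$ when $x_t$ arrives, and each $Jr_i$ once per phase. Each such product costs $\tilde O(d+M)$ in selective mode. In sparse mode it costs $\tilde O(s+M)$, with the columns of $G$ drawn on first use.

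*Rebuilding.* By induction on (3), we can write $R_j=\hat R_jJ$ and $E_j=I-V_jC_jJ$. We store $\hat R_j$ and $C_j$, which have $\tilde O(2^j)$ rows and $\tilde O(M)$ columns.

Evaluating (3) takes a constant number of matrix products, each with one dimension $\tilde O(M)$ and two dimensions $\tilde O(2^j)$. It also takes one positive definite inversion of order $2^j$, which reduces to multiplication by block recursion. Splitting into square blocks gives the cost $\tilde O(M2^{j(\omega-1)})$.

Level $j$ is rebuilt at most $M/2^j+1$ times. All rebuilding therefore costs

$$\sum_{j<L}\tilde O\big(M^22^{j(\omega-2)}\big)=\tilde O(M^\omega).$$

*Recursive calls.* Keep $\Theta$ as a dictionary of its nonzero entries. Represent each argument as $z=\Theta+J^\top\hat z$. This form is preserved by adding $P_jv$, and also by $E_j^\top$, because $E_j^\top z=z-J^\top C_j^\top V_j^\top z$. The inner product of $z$ with an atom then costs $\tilde O(s+M)$.

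Represent a vector returned at level $j$ by its coefficients on $O(2^j)$ atoms, as in the proof of Lemma 3. Apart from subcalls and rebuilding, a call at level $j$ costs $\tilde O(2^j(s+M))$. For $j=L$ this includes the update of $\Theta$.

Let $n_j$ be the number of calls at level $j$. A call at level $j+1$ omits its second subcall only if $m$ has just reached a multiple of $2^j$ or the stream has ended. Thus $2n_{j+1}\le n_j+M/2^j+1$, which gives $2^jn_j\le T+2jM$. Since $M\le2T$, all calls together cost $\tilde O((s+M)T)$.

Step 3 now gives both time bounds. In selective mode, writing down $w_t$ takes one further product with $G^\top$, at cost $\tilde O(d+M)$ per round. ∎

### D. Proofs of Theorems 2 and 3

*Proof:* A mistake has $y_tf_t\le0$, and hence loss at least $\rho_t$. By (5),

$$\rho M_p+M_n\le\sum_t\ell_t(u^\top x_t)+\mathcal R(u).$$

For the respective values of $\rho$, we have $sum=1-\frac{\alpha_n}{T_n}(\rho M_p+M_n)$ and $cost=c_n(\rho M_p+M_n)$. This is the reduction used in [1], [2]. ∎

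### E. Proof of Theorem 4

*Proof:* Let the system be $Bw=h$, scaled so that $\|B\|_F=\|h\|=1$. It suffices to find $w$ with $\|Bw-h\|\le1/2$ with constant probability. Success can be checked in $O(n^2)$ operations, and $O(\log n)$ successful repetitions on the residual give the required accuracy.

Take a power of two $N\in[16n,32n)$. Select each column of the $N\times N$ Hadamard matrix, with entries $\pm1$, independently with probability $2n/N$. Let $F$ consist of $n$ of the selected columns.

We use the restricted isometry property [27], with a suitable $k=n/\mathrm{polylog}(n)$. For large $n$, with probability at least $0.9$, enough columns are selected and any $k$ rows of $F$ form a matrix of squared spectral norm at most $4n$. Also $F^\top F=NI$, and $FB$ can be computed in $O(n^2\log n)$ operations.

For $i\le N$ and $y=\pm1$, form the example

$$x=\big((FB)_i,\ y/4-(Fh)_i\big)\in\mathbb R^{n+1}\quad\text{with label }y.$$

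The vector $u=4(B^{-1}h,1)$ satisfies $u^\top x=y$ on all $2N$ examples, so its loss is zero. Choose $\gamma=1/\mathrm{poly}(n)$ with $\gamma\|u\|^2\le1$, and run the learner on $T$ independent uniform draws from these examples.

Then $Q(u)\le T+1$ and $\Lambda=O(n\log(nT))$. With probability at least $0.9$, only $\tilde O(\sqrt{nT})$ rounds have $y_tw_t^\top x_t\le0$.

Let $\mathrm{err}(w)$ be the fraction of the $2N$ examples with $yw^\top x\le0$. By the second inequality of (6), with $3$ in place of $\iota$, we also have $\sum_t\mathrm{err}(w_t)=\tilde O(\sqrt{nT})$, except with additional probability $e^{-3}$. For a suitable $T=\tilde O(n)$, the average error is then at most $k/(4N)$. In that case a uniformly chosen iterate $(w,w_0)$ errs on at most $k$ examples with probability at least $1/2$.

For all but $k$ indices $i$, this iterate classifies both examples correctly, which means

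$$|(FBw)_i-w_0(Fh)_i|<w_0/4.$$

In particular $w_0>0$. The residual $z=Bw/w_0-h$ satisfies

$$N\|z\|^2=\|Fz\|^2\le N/16+4n\|z\|^2.$$

Since $4n\le N/4$, we get $\|z\|^2\le1/12$. One attempt takes $\tilde O(n^2+n^\theta)$ operations. ∎
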